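# DIVERGENCE AND BREAKDOWN OF RESTRICTED SCHWARZ METHODS FOR SYMMETRIC ELLIPTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For M-matrices, the restricted multiplicative Schwarz (RMS) and restricted additive Schwarz (RAS) methods converge for every decomposition. A converse is proved for the Dirichlet problem for symmetric, strongly elliptic second order systems with constant coefficients and no lower order terms. At the continuous level, either method converges for every smooth decomposition if and only if a linear change of the unknowns splits the system into scalar equations. For every other such system, adding finitely many suitable balls to any decomposition makes both methods diverge, also with linear finite elements on all sufficiently fine quasi-uniform meshes. This includes homogeneous isotropic elasticity with any Poisson ratio. These decompositions are artificial, but failure also occurs on four equal squares with uniform overlap. There, for a fixed high-contrast isotropic elastic composite and a sequence of arbitrarily fine meshes, both methods diverge for every ordering and every positive damping factor. For suitable mesh-dependent material parameters, the preconditioners are singular.

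**Key words.** restricted Schwarz methods, domain decomposition, elliptic systems, maximum principle, linear elasticity

**AMS subject classifications.** 65F10, 65N55, 35J47, 74S05

## 1. Introduction.

We study the RMS and RAS methods of Cai and Sarkis [5] for a linear system

$$Ax=b, \tag{1}$$

where $A$ is the symmetric positive definite stiffness matrix of an elliptic system. The classical multiplicative Schwarz method converges for such a matrix, whatever the subdomains [19]. The restricted methods keep only part of each local correction, and the variational argument is lost. Frommer and Szyld [9], for RAS, and Nabben and Szyld [15], for RMS, replaced it by monotonicity. They proved convergence for every decomposition when $A$ is a nonsingular M-matrix. The continuous counterpart is the maximum principle argument of Lions [14]; see [8] for the connection.

This leaves out problems such as linear elasticity, where the methods are routinely used. Variational results exist for modified algorithms, for example with harmonic overlap [4] or with spectral coarse spaces [16]. The survey [10] describes a general convergence theory for RAS as a problem open for two decades. It is known that RAS need not contract the energy norm even for a symmetric M-matrix [13], and small positive definite matrices for which the iterations fail are easy to find. Neither fact decides whether the methods converge for a fixed elliptic system on fine meshes. The question is whether the maximum principle is only a tool of the proofs or is needed by the methods.

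We show that it is needed. Our results are the following.

* Consider symmetric, strongly elliptic second order systems with constant coefficients and no lower order terms. The continuous RMS iteration converges for every smooth decomposition if and only if the system decouples into scalar equations. The same holds for RAS (Theorem 3.4).
* If the system does not decouple, any decomposition can be refined so that the spectral radius of RMS exceeds a prescribed number, for linear elements on all sufficiently fine quasi-uniform meshes (Theorem 4.2). For homogeneous elasticity, the refinement can be chosen so that no ordering and no damping restores convergence. The preconditioners are then singular at some Poisson ratio in a prescribed interval (Theorem 4.3).
* On four equal squares with uniform overlap, divergence and singularity occur for plane elasticity with a piecewise constant Young modulus. One material gives divergence on a sequence of arbitrarily fine meshes. There are also examples for every overlap of four or more layers (Theorem 5.4).

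The first two results use artificial decompositions, with many overlapping subdomains and irregular cores. The third uses a material of high, but mesh-independent, contrast. We do not decide whether the methods converge for a homogeneous material on a regular partition.

Several ingredients have precedents. Theorem 3.4 is in the spirit of the converse theorem of Chazan and Miranker for chaotic relaxation [7], but it concerns a stationary iteration without delays. Kresin and Maz'ya characterized the elliptic systems that satisfy maximum principles [12], and the supporting hyperplane argument in Lemma 3.2 is related to their work on invariant convex sets. Linkages have been used to design elastic composites [6], and duality is a standard tool for rough boundary data [2].

Section 3 treats the continuous problem, section 4 its discretization, and section 5 the four squares. Coarse grid corrections are discussed in section 6.

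## 2. The algebraic and continuous representations.

Let the index set be partitioned into *cores* $S_{i,0}$, $i=1,\dots,p$, and let $S_i\supseteq S_{i,0}$ be the overlapping sets. Write $R_i$ for the restriction to $S_i$, $A_i=R_iAR_i^T$, and $E_i$ for the diagonal indicator matrix of $S_{i,0}$. With $Q_i=E_iR_i^TA_i^{-1}R_iA$ and a damping factor $\omega>0$, the iteration matrices are

$$T_{RMS}=(I-\omega Q_p)\cdots(I-\omega Q_1),\qquad T_{RAS}=I-\omega\sum_{i=1}^pQ_i. \tag{2}$$

Unless stated otherwise, $\omega=1$. In both cases the preconditioner is $M^{-1}=(I-T)A^{-1}$. The step $I-Q_i$ extends the error harmonically into $S_i$ from outside and keeps the result on the core.

**Lemma 2.1.** *Let $\mathcal Z$ be a coordinate subspace invariant under every $Q_i$, and let $Q$ be the restriction of $\sum_iQ_i$ to $\mathcal Z$. For both matrices $T$ in (2), every ordering, and every $\omega>0$,*

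$$\det\big((I-T)|_{\mathcal Z}\big)=\omega^{\dim\mathcal Z}\det Q .$$

*If $\det Q<0$, then $T$ has a real eigenvalue greater than one, with an eigenvector in $\mathcal Z$. If $\det Q=0$, then $T$ fixes a nonzero vector of $\mathcal Z$, and the preconditioner is singular.*

*Proof.* On $\mathcal Z$, the matrix $Q_i$ is the $i$th block row of $Q$. If $Q_L$ is the strictly lower block triangular part of $Q$, then $I-T_{RMS}=\omega(I+\omega Q_L)^{-1}Q$. Also $I-T_{RAS}=\omega Q$. This gives the determinant. The rest follows because $\det(zI-T|_{\mathcal Z})>0$ for large real $z$. ∎

*Example 2.2.* Let the cores be single indices, and let

$$A=\begin{bmatrix}1&-2&1\\-2&5&-3\\1&-3&2+\epsilon\end{bmatrix},\qquad S_1=\{1\},\quad S_2=\{2,3\},\quad S_3=\{1,2,3\}.$$

This matrix is positive definite for $\epsilon>0$. The three steps are $e_1\leftarrow2e_2-e_3$, $e_2\leftarrow\frac{1+2\epsilon}{1+5\epsilon}e_1$, and $e_3\leftarrow0$. Thus RMS diverges for $\epsilon<1$, and its preconditioner is singular for $\epsilon=1$. The first step extrapolates from values supplied by two different subdomains. A maximum principle forbids this, and all our constructions exploit it.

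Next we describe the continuous setting. Let $d\ge2$ and

$$L=-\sum_{\alpha,\beta=1}^dL_{\alpha\beta}\partial_\alpha\partial_\beta,\qquad L(\xi)=\sum_{\alpha,\beta=1}^dL_{\alpha\beta}\xi_\alpha\xi_\beta. \tag{3}$$

Here $L_{\alpha\beta}=L_{\beta\alpha}$ are constant real symmetric $N\times N$ matrices, and $L(\xi)$ is positive definite for $\xi\ne0$. The associated form $a(\cdot,\cdot)$ is coercive on $H^1_0$. We say that $L$ *decouples* if there is a nonsingular real matrix $V$ such that $V^TL(\xi)V$ is diagonal for all $\xi$.

We use the following classical facts; see [1] and the survey in [12]. On a bounded smooth domain $D$, the solution of $Lu=0$ with continuous Dirichlet data $g$ is

$$H_Dg(x)=\int_{\partial D}K_D(x,y)g(y)\,d\sigma(y).$$

The kernel is smooth on $D\times\partial D$, and $\sup_x\int|K_D(x,y)|\,d\sigma(y)<\infty$. We use the same formula for integrable $g$. Moreover, if $z\in H^1_0(D)$ and $Lz\in L^2(D)$, then $\|z\|_{H^2}\le C\|Lz\|_{L^2}$.

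A *decomposition* of a bounded domain $\Omega$ consists of a Borel partition into cores $C_1,\dots,C_p$ and open sets $\Omega_i$ with

$$C_i\subseteq\Omega_i\subseteq\Omega,\qquad \operatorname{dist}(C_i,\Omega\setminus\Omega_i)>0.$$

Subdomains with empty cores may be discarded. The decomposition is *smooth* if $\Omega$ and all $\Omega_i$ have smooth boundaries. In that case, the $i$th step replaces a bounded Borel error $e$, extended by zero, by $H_{\Omega_i}e$ on $C_i$. RMS performs the steps successively, and RAS performs them simultaneously. Convergence means uniform convergence to zero for every initial error.

A *refinement by balls* adds finitely many balls as new subdomains. The core of each new ball $B$ has its closure in the concentric ball $\frac34B$ and is removed from the old cores. Thus each new subdomain has overlap proportional to its diameter.

A congruence $L\mapsto V^TLV$ changes the iteration operators by a similarity. We therefore assume from now on that $\sum_\alpha L_{\alpha\alpha}=I$. Let $K(y)$ be the Poisson kernel of the unit ball, evaluated at its center, and put $K[\varphi]=\int_{|y|=1}\varphi K\,d\sigma$. Then $K(-y)=K(y)$, and

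$$K[1]=I,\qquad K[(\xi\cdot y)^2]=L(\xi). \tag{4}$$

The second identity holds because $(\xi\cdot x)^2v+(1-|x|^2)L(\xi)v$ is annihilated by $L$ for every $v\in\mathbb R^N$.

## 3. A converse theorem.

In this section, we first show that restricted solves on small balls can multiply a function by any prescribed number, unless the system has a scalar component. We then place such an amplifier in a feedback loop.

Call a finite union of bounded half-open coordinate boxes an *elementary set*. The boundary of an elementary set meets every sphere in a set of surface measure zero.

We define linear maps on functions $\mathbb R^d\to\mathbb R^N$, called *networks*, by recursion. The identity is a network of depth zero. The zero map is a network of every depth. Both have reach zero. Let $\mathcal N_1,\mathcal N_2$ be networks of depth $j$, let $E$ be elementary, and let $r>0$ and $0<\gamma\le1/\sqrt d$. Partition $\mathbb R^d$ into cubes of side $\gamma r$. On the cube with center $z$, set

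$$\mathcal Nu=H_{B(z,r)}\Big(1_{z+rE}\,\mathcal N_1u+(1-1_{z+rE})\,\mathcal N_2u\Big). \tag{5}$$

This is a network of depth $j+1$. Its *reach* is $2r$ plus the larger of the reaches of $\mathcal N_1$ and $\mathcal N_2$. We require that different applications of (5) within one network use different radii.

Let $\mathcal K_j$ be the set of $N\times N$ matrices $X$ with the following property. For every $\epsilon>0$, some network of depth $j$ and reach at most $\epsilon$ satisfies

$$|\mathcal Nu(x)-Xu(x)|\le\epsilon\,\|u\|_{C^1(\overline{B(x,\epsilon)})}\qquad\text{for all }x\text{ and all }u\in C^1 . \tag{6}$$

Each $\mathcal K_j$ is closed and contains $0$, and $I\in\mathcal K_0$.

**Lemma 3.1.** *Let $X,Y\in\mathcal K_j$, and let $\varphi$ be continuous on the unit sphere with $0\le\varphi\le1$. Then $K[\varphi]X+(I-K[\varphi])Y\in\mathcal K_{j+1}$.*

*Proof.* Choose networks satisfying (6) for $X$ and $Y$. Taking the reach of the second sufficiently small, we may assume that they share no radius. Apply (5) with a new radius $r\le\epsilon$ and with $\gamma\le\epsilon$.

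Let $x$ lie in the cube with center $z$. The data in (5) differ from $Xu(x)$ on $z+rE$, and from $Yu(x)$ on the rest of the sphere, by at most $C\epsilon\|u\|_{C^1(\overline{B(x,3\epsilon)})}$. The Poisson kernels at $x$ and $z$ differ by at most $C\gamma$ in $L^1$. Since $\epsilon$ is arbitrary, the assertion holds with $1_E$ in place of $\varphi$.

Finally, $\varphi$ is a weak limit of such indicators on the sphere: cover the sphere by small disjoint boxes, and cut each one by a coordinate hyperplane in the proportion prescribed by $\varphi$. The result follows because $\mathcal K_{j+1}$ is closed. ∎

**Lemma 3.2.** *If the matrices $L(\xi)$ have no common eigenvector, then $\mathcal K=\bigcup_j\mathcal K_j$ contains the algebra that they generate. In particular, it contains $tI$ for every real $t$.*

*Proof.* Lemma 3.1 with constant $\varphi$ shows that the sets $\mathcal K_j$ increase and that $\mathcal K$ is convex. By (4), it also shows that

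$$Y+L(\xi)(X-Y)\in\overline{\mathcal K}\qquad\text{for }X,Y\in\overline{\mathcal K},\quad|\xi|=1. \tag{7}$$

Let $\mathcal V$ be the span of $\mathcal K$, with the Frobenius inner product. It contains $I$, and (7) with $Y=0$ gives $L(\xi)\mathcal V\subseteq\mathcal V$. It therefore suffices to prove $\mathcal K=\mathcal V$. Since $\mathcal K$ is convex, it is enough to prove $\overline{\mathcal K}=\mathcal V$.

Suppose not. As $0\in\mathcal K$, the set $\overline{\mathcal K}$ has an interior point $Z$ relative to $\mathcal V$. Let $Y$ be a boundary point nearest to $Z$, and put $F=Y-Z\ne0$. The closed ball in $\mathcal V$ with center $Z$ and radius $|F|$ lies in $\overline{\mathcal K}$. A supporting hyperplane at $Y$ must be tangent to this ball. Hence $\langle X-Y,F\rangle\le0$ for all $X\in\overline{\mathcal K}$.

Now let $D\in\mathcal V$ satisfy $\langle D,F\rangle<0$. For small $t>0$, the point $Y+tD$ lies in the ball. By (7), $Y+tL(\xi)D\in\overline{\mathcal K}$, and so $\langle D,L(\xi)F\rangle\le0$. This holds for all $D$ in an open half-space of $\mathcal V$, and $L(\xi)F\in\mathcal V$. Therefore $L(\xi)F$ is a multiple of $F$ for every $\xi$. Any nonzero column of $F$ is then a common eigenvector, a contradiction. ∎

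A Schwarz iteration stores only one value at each point, whereas a network has many intermediate functions. This causes no conflict, because each ball reads its data only on its own sphere, and distinct spheres meet in null sets.

To make this precise, call a list of balls $B_0,\dots,B_q$ with disjoint elementary cores $C_0,\dots,C_q$, where $\overline{C_l}\subset\frac34B_l$, a *loop* if the following holds. The list is divided into consecutive levels, the first being $\{B_0\}$ and the last $\{B_q\}$. The sphere of each ball has positive distance from all cores except those of the preceding level. Here the last level precedes the first.

Let $W\subset\partial B_0\cap\frac12B_q$ contain $\partial B_0\cap C_q$. Given $g\in L^2(W)$, take $g$ as the error on $\partial B_0\cap C_q$ and zero as the error outside the cores. Perform the steps for $B_0,\dots,B_q$, and let $\Lambda g$ be the trace on $W$ of the last local solution. We call the compact operator $\Lambda$ the *loop operator*.

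**Lemma 3.3.** *Assume that the $L(\xi)$ have no common eigenvector. Let $X_0$ belong to the algebra that they generate, let $|y|=1$, and put $X_1=K(y)X_0K(y)$. For every $\epsilon>0$, every ball $B_*$ contains a loop such that*

$$\|\Lambda g-X_1\bar g\|_{L^2(W)}\le\epsilon\|g\|_{L^2(W)}, \tag{8}$$

*where $\bar g$ is the mean of $g$ over $W$.*

*Proof.* By scaling and translation, we may take $B_*=B(0,3)$. Let $B_0=B(0,1)$ and $B_q=B(y,1)$, so that each sphere passes through the other center. Let $W$ be the part of $\partial B_0$ in a small cube centered at $y$. Let $W'$ be the part of $\partial B_q$ in a small cube centered at $0$. Put $X=X_0/(\sigma(W)\sigma(W'))$. As the cubes shrink, the operator

$$g\mapsto H_{B_q}\big(1_{W'}\,X\,H_{B_0}(1_Wg)\big)\big|_W \tag{9}$$

has kernel $(X_1+o(1))/\sigma(W)$, uniformly on $W\times W$. Fix the cubes so that (9) satisfies (8) with $\epsilon/3$.

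The map $g\mapsto H_{B_0}(1_Wg)$ is bounded from $L^2(W)$ to $C^1(\frac12B_0)$. By Lemma 3.2, we can replace $X$ in (9) by a network, changing the operator by at most $\epsilon/3$ in norm. The values of this network on $W'$ involve finitely many balls $B_1,\dots,B_{q-1}$, which we group in levels by depth. If the reach is small, they lie in $\frac12B_0$. All the spheres $\partial B_0,\dots,\partial B_q$ are distinct.

By (5) and (9), each sphere is partitioned by elementary sets into finitely many pieces. On each piece the data are either zero or the local solution of one ball $B_l$ of the preceding level. In the second case we give the piece the label $l$; it lies in the closure of $\frac12B_l$. The piece $W$ receives the label $q$.

Let $\Sigma$ be the union of the spheres. For a piece $J$ and $\tau>0$, put

$$J_\tau=\{x\in J:\operatorname{dist}(x,\Sigma\setminus J)\ge\tau\}.$$

Distinct spheres share no relatively open subset. Hence $J_\tau$ has distance at least $\tau$ from the other spheres, as well as from the other pieces of its own sphere. As $\tau\to0$, the sets $J_\tau$ exhaust $J$ up to a null set.

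Take a grid of cubes of diameter less than $\tau/2$. Let $C_l$ be the union of the cubes that meet some $J_\tau$ with label $l$. These sets are disjoint, and for small $\tau$ they are the cores of a loop. Its steps reproduce the computation above, except that data are replaced by zero on subsets of the spheres whose measure tends to zero with $\tau$. The Poisson kernels are bounded on $\frac34B_l\times\partial B_l$, and there are finitely many balls. Hence the resulting change in operator norm is at most $\epsilon/3$ for small $\tau$. ∎

The resolvent of $g\mapsto X_1\bar g$ has bounds that do not depend on $W$. Thus, for small $\epsilon$, the spectrum of $\Lambda$ lies in any prescribed neighborhood of $\{0\}$ and the eigenvalues of $X_1$. Near each nonzero eigenvalue of $X_1$, the total algebraic multiplicity is preserved [11, Chap. IV].

We can now prove the main result of this section.

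**Theorem 3.4.** *Let $L$ be as in (3), and let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain. The following are equivalent:*

(i) *$L$ decouples.*

(ii) *RMS converges for every smooth decomposition of $\Omega$.*

(iii) *RAS converges for every smooth decomposition of $\Omega$.*

*If $L$ does not decouple and $\rho_0>1$, then every smooth decomposition has an ordered refinement by balls for which $T_{RMS}$ has an eigenvalue of modulus greater than $\rho_0$, and $T_{RAS}$ has an eigenvalue of modulus greater than one.*

*Proof.* That (i) implies (ii) and (iii) is the known maximum principle argument [14, 15]. We may assume $N=1$. Take $w=c-|x|^2$ with $w\ge1$ on $\Omega$. Since $Lw>0$, we have $H_{\Omega_i}(1_\Omega w)<w$ in $\Omega_i$. The left side tends to zero at points of $\overline{C_i}\cap\partial\Omega$, because its data vanish near such points. By compactness, $H_{\Omega_i}(1_\Omega w)\le\theta w$ on $C_i$ for all $i$, with $\theta<1$. The Poisson kernels are nonnegative, so $|e|\le w$ implies $|Te|\le\theta w$ for both methods.

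It remains to prove the last assertion. The span of the common eigenvectors of the symmetric matrices $L(\xi)$ has an orthonormal basis of common eigenvectors. Since $L$ does not decouple, its orthogonal complement is nonzero. This complement is invariant, and $L$ splits accordingly. Restricting to it, we may assume that there is no common eigenvector.

By (4), there is a $y$ with $\operatorname{tr}K(y)>0$, so $K(y)$ is not nilpotent. Take $X_0=tI$ with $t$ so large that $\rho(X_1)>2\rho_0$. The boundaries of the given subdomains are nowhere dense, so some closed ball $\overline{B_*}\subset\Omega$ meets none of them. By Lemma 3.3, $B_*$ contains a loop for which $\Lambda$ has an eigenvalue $\lambda$ with $|\lambda|>\rho_0$. Its eigenfunctions are bounded. Add the balls of this loop to the decomposition, in their given order.

Let $\mathcal Z$ be the space of errors supported in the new cores. Such an error vanishes on the old boundaries and on what remains of the old cores. Hence the old steps leave it unchanged. The new steps map $\mathcal Z$ into itself. A sweep on $\mathcal Z$ depends only on the values on $\partial B_0\cap C_q$ and updates them by $\Lambda$. Thus $\lambda$ is an eigenvalue of $T_{RMS}$.

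If the loop has $\ell$ levels, then $T_{RAS}$ moves an error in $\mathcal Z$ from each level to the next, and $T_{RAS}^{\ell}$ acts on the last level by $\Lambda$. Hence some $\ell$th root of $\lambda$ is an eigenvalue of $T_{RAS}$. ∎

## 4. Finite element discretizations.

In this section, we show that the divergence survives discretization. We use continuous piecewise linear elements with homogeneous Dirichlet conditions. The meshes are simplicial, shape regular, and quasi-uniform, with maximal diameter $h$. They cover polyhedral domains in $\Omega$ that contain any given compact subset of $\Omega$ when $h$ is small. The sets $S_{i,0}$ and $S_i$ consist of all unknowns at the nodes in $C_i$ and $\Omega_i$, respectively. The meshes need not fit the subdomains, and the decomposition need not be smooth.

For a ball $B$, let $H_{B,h}g$ be the finite element function that is discrete harmonic at the nodes in $B$ and equals $g$ at the other nodes. Since the cores produce discontinuous data, we need the following lemma.

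**Lemma 4.1.** *Let $B$ and $U$ be balls with closures in $\Omega$, and let $E$ be elementary with $\overline E\subset U$. If finite element functions $v_h$ converge weakly to $v$ in $H^1(U)$ as $h\to0$, then $H_{B,h}(1_Ev_h)\to H_B(1_Ev)$ in $H^1(\frac34B)$.*

*Proof.* Let $\Gamma_h$ be the set of nodes outside $B$ that share an element with a node in $B$. Put $|g|_h^2=h^{d-1}\sum_{x\in\Gamma_h}|g(x)|^2$. We first show that

$$\|H_{B,h}g\|_{H^1(\frac34B)}\le C|g|_h. \tag{10}$$

Let $V_h$ consist of the finite element functions that vanish at all nodes outside $B$. Then $V_h\subset H^1_0(B^+)$, where $B^+$ is $B$ with its radius increased by $h$. For $f\in L^2(\frac78B)$ of norm one, solve $Lz=f$ in $H^1_0(B^+)$, and let $z_h\in V_h$ be the Ritz projection of $z$. We have $\|z\|_{H^2(B^+)}\le C$. On a boundary layer of width $O(h)$, the $L^2$ norms of $\nabla z$ and $z$ are therefore $O(h^{1/2})$ and $O(h^{3/2})$. Cutting $z$ off in this layer and interpolating as in [18], we get $\|\nabla(z-z_h)\|\le Ch^{1/2}$ from Céa's lemma. Consequently, $\nabla z_h$ has norm $O(h^{1/2})$ on the layer.

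Let $\tilde g$ be the finite element function equal to $g$ on $\Gamma_h$ and to zero at all other nodes. It is supported in the layer, and $\|\nabla\tilde g\|\le Ch^{-1/2}|g|_h$. Hence

$$\Big|\int f\cdot H_{B,h}g\Big|=|a(\tilde g,z_h)|\le C|g|_h .$$

This bounds $H_{B,h}g$ in $L^2(\frac78B)$. The discrete Caccioppoli inequality [17] bounds the $H^1$ norm of a discrete harmonic function by its $L^2$ norm on a larger set, and (10) follows. The continuous analogue of (10) follows from the smoothness of the kernel.

For smooth $\varphi$ we have $H_{B,h}\varphi\to H_B\varphi$ in $H^1(\frac34B)$. Indeed, weak limits of elements of $V_h$ lie in $H^1_0(B)$, and $V_h$ contains the interpolants of functions in $C_c^\infty(B)$. So the Ritz projections onto $V_h$ converge strongly to the Ritz projection onto $H^1_0(B)$.

It now suffices to find smooth $\varphi$ that make $\limsup_h|1_Ev_h-\varphi|_h$ and $\|1_Ev-\varphi\|_{L^2(\partial B)}$ arbitrarily small. The trace inequality on the spheres concentric with $B$ gives

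$$|1_Ew_h|_h^2\le C\|w_h\|_{L^2(U)}\|w_h\|_{H^1(U)}$$

for finite element functions $w_h$. Since $v_h\to v$ in $L^2(U)$, we may therefore replace $v_h$ and $v$ by a smooth $\psi$ close to $v$ in $H^1(U)$. Take $\varphi=\chi\psi$, where $\chi$ is smooth, $0\le\chi\le1$, and $\chi=1_E$ outside the $\eta$-neighborhood of $\partial E$. The squares of the remaining errors are at most $C\|\psi\|_\infty^2$ times the measure of the part of $\partial B$ within $2\eta$ of $\partial E$. This measure tends to zero with $\eta$. ∎

**Theorem 4.2.** *Let $L$ be as in (3), assume that it does not decouple, and let $\rho_0>1$. Every decomposition has an ordered refinement by balls, independent of $h$, such that for all sufficiently small $h$,*

$$\rho(T_{RMS})>\rho_0,\qquad\rho(T_{RAS})>1 .$$

*Proof.* Add the loop used in Theorem 3.4, and put $U=\frac34B_q$. The loop operator is a product of a map $L^2(W)\to H^1(U)$ and the trace map. Reversing the factors gives a compact operator $\hat\Lambda$ on $H^1(U)$ with the same nonzero eigenvalues and multiplicities.

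Define $\hat\Lambda_h$ on $H^1(U)$ as follows. Project orthogonally onto the restrictions of finite element functions, take the nodal values in $C_q$, perform the discrete steps of the loop, and restrict the last local solution to $U$. If $v_h\rightharpoonup v$, then the projections of $v_h$ also converge weakly to $v$. Applying Lemma 4.1 level by level gives $\hat\Lambda_hv_h\to\hat\Lambda v$. Since $\hat\Lambda$ is compact and bounded sequences have weakly convergent subsequences,

$$\|\hat\Lambda_h-\hat\Lambda\|\to0. \tag{11}$$

Let $\mathcal Z_h$ be the span of the unknowns in the new cores. For small $h$, the old steps fix $\mathcal Z_h$, and on $\mathcal Z_h$ each new ball reads only from the preceding level. As in Theorem 3.4, the nonzero eigenvalues of $T_{RMS}|_{\mathcal Z_h}$ are those of $\hat\Lambda_h$, with multiplicities, and they are eigenvalues of $T_{RAS}^\ell$. The result follows from (11). ∎

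For isotropic elasticity with Poisson ratio $\nu\in(-1,\frac12)$, in plane strain if $d=2$, the normalized symbol is

$$L^\nu(\xi)=\frac{1-\beta}{d}|\xi|^2I+\beta\,\xi\xi^T,\qquad\beta=\frac1{1+d(1-2\nu)}\in(0,1). \tag{12}$$

These matrices have no common eigenvector, so Theorem 4.2 applies. More is true.

**Theorem 4.3.** *Consider homogeneous isotropic elasticity, and let $\nu_1\ne\nu_2$ lie in $(-1,\frac12)$. Every decomposition has a refinement by balls, independent of $h$, such that the following hold for all sufficiently small $h$:*

(i) *For $\nu=\nu_1$, both $T_{RMS}$ and $T_{RAS}$ have a real eigenvalue greater than one, for every ordering and every $\omega>0$.*

(ii) *For some $\nu_h$ between $\nu_1$ and $\nu_2$, both preconditioners are singular, for every ordering and every $\omega>0$.*

*Proof.* We apply Lemma 3.3 to the direct sum $L^{\nu_1}\oplus L^{\nu_2}$, which has no common eigenvector. Let $|\xi|=1$. By (12), $L^\nu(\xi)$ has the eigenvalue $(1+(d-1)\beta)/d>1/d$ on $\xi$, and its other eigenvalues are less than $1/d$. Since $\beta$ is strictly increasing in $\nu$, the matrix $\xi\xi^T\oplus0$ is a spectral projection of the symbol of the sum. It therefore belongs to the generated algebra. Products of these projections span all matrices $X\oplus0$.

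Let $K_1$ be the kernel $K$ for $\nu_1$, and choose $y$ with $\operatorname{tr}K_1(y)>0$. Then $K_1(y)^2\ne0$, so some $X$ of rank one satisfies $\operatorname{tr}(XK_1(y)^2)=2$. With $X_0=X\oplus0$ and small $\epsilon$, we obtain a single loop with the following properties. For $\nu_1$, the loop operator has one simple eigenvalue in $|z-2|<\frac12$, and the rest of its spectrum lies in $|z|<\frac12$. For $\nu_2$, its whole spectrum lies in $|z|<\frac12$.

By (11), the same holds for $\hat\Lambda_h$. The simple eigenvalue is real, since the operator is real. Hence $\det((I-T_{RMS})|_{\mathcal Z_h})$ is negative for $\nu_1$ and positive for $\nu_2$. It depends continuously on $\nu$, and Lemma 2.1 gives both assertions. ∎

## 5. Uniform overlap on four squares.

So far the coefficients were constant and the decomposition was at our disposal. In this section, we fix the standard decomposition and vary the material.

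Let $m>t\ge4$ be integers, $s=t+\frac12$, and $\Omega=(-m-\frac12,m+\frac12)^2$. Write $[i,j]$ for the unit square centered at the integer point $(i,j)$, and call it a *cell*. Divide each cell into $k\times k$ bilinear elements, with $k$ odd, so that no node lies on an axis. The boundary $\partial\Omega$ is clamped.

The cores are the four quadrants, numbered counterclockwise. The first subdomain is

$$\Omega_1=\Omega\cap\{x>-s,\ y>-s\},$$

and $\Omega_2,\Omega_3,\Omega_4$ are obtained by quarter turns. The overlap is $ks-\frac12$ layers of nodes, and its relative width is as small as we wish when $m$ is large. For scalar diffusion with a positive, elementwise constant coefficient, the stiffness matrix is an M-matrix, and RMS always converges [15, Thm. 3.2].

We first reduce the determinant of the preconditioner to the overlap. Let $\Omega_0=(-s,s)^2$ and $D_i=\Omega_i\cap\Omega_{i+1}$, with indices modulo 4. The strip $D_i$ consists of $\Omega_0$, one side $\Gamma_i$ of $\Omega_0$, and an outer rectangle $O_i$. For example,

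$$D_4=\Omega\cap\{x>-s,\ |y|<s\},\qquad\Gamma_4=\{s\}\times(-s,s).$$

Call $(-s,0)\times\{\pm s\}$ the *windows* of $D_4$, and define those of the other strips by rotation. Every node of $\Gamma=\bigcup_i\Gamma_i$ lies in exactly one window.

Given nodal values $g$ on $\Gamma$, let $u_i$ be discrete harmonic in $D_i$, equal to $g$ on the windows of $D_i$, and zero at the other nodes of $\partial D_i$. Define $Gg=u_i$ on $\Gamma_i$. We write $A_D$ for the principal submatrix of $A$ for the nodes in $D$.

**Lemma 5.1.** *If $A$ is symmetric positive definite and couples only nodes of a common element, then*

$$\det M_{RAS}^{-1}=\det(I+G)\;\frac{\prod_i\det A_{D_i}}{\det A_{\Omega_0}\prod_i\det A_i}. \tag{13}$$

*Proof.* Let $\mathcal U=\bigoplus_i\mathbb R^{S_i}$ and $\mathcal D=\operatorname{diag}(A_i)$. The space $\mathcal U$ is the direct sum of the vectors $(R_ir)_i$ and the space $\mathcal W$ of those $(w_i)_i$ for which each $w_i$ vanishes on its own core. In this splitting, $M_{RAS}^{-1}$ is the first diagonal block of $\mathcal D^{-1}$. Let $Z$ be the second diagonal block of $\mathcal D$. Jacobi's identity for complementary minors gives $\det M_{RAS}^{-1}=\det Z/\det\mathcal D$.

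Extend each $w_i$ by zero, and let $d_i$ be the restriction of $w_{i+1}-w_i$ to $D_i$. The map $w\mapsto d$ is a bijection from $\mathcal W$ onto the quadruples with $\sum_id_i=0$ in $\Omega_0$. The quadruple corresponding to $Zw$ has components $A(w_{i+1}-w_i)$ on $D_i$.

On $\partial D_4$, the function $w_1-w_4$ vanishes outside the windows. On the upper window $w_2=w_4=0$, so it equals $-d_1$. On the lower window $w_1=w_3=0$, so it equals $-d_3$. The other strips are analogous.

For an arbitrary quadruple $d$, let $g=d_j$ on $\Gamma_j$. Extend $d_i$ by $-g$ on its windows and by zero elsewhere, and call the result $\hat d_i$. Put $(\mathcal Ad)_i=A\hat d_i$ on $D_i$. We have shown that $Z$ is similar to the restriction of $\mathcal A$ to the quadruples with zero sum in $\Omega_0$. For every $d$, the sum $\sum_i\hat d_i$ vanishes on $\partial\Omega_0$. Hence $\sum_i(\mathcal Ad)_i=A_{\Omega_0}\sum_id_i$ in $\Omega_0$, and so

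$$\det\mathcal A=\det Z\,\det A_{\Omega_0}.$$

Finally, $(\mathcal Ad)_i=A_{D_i}(d_i+u_i)$, where $u_i$ depends only on $g$. Therefore $\det\mathcal A=\det(I+G)\prod_i\det A_{D_i}$. ∎

From now on, $A$ is the stiffness matrix of plane strain elasticity with a fixed Poisson ratio and an elementwise constant Young modulus. We give nodal values on $\Gamma$ the norm of $\bigoplus_iH^{1/2}_{00}(\Gamma_i)$, and finite element functions the unweighted $H^1$ norm. *Uniformly* means with constants independent of $k$. Two lemmas provide the uniform estimates that we need.

**Lemma 5.2.** *Let $V$ be a space of finite element functions, and let $a',a''$ be uniformly bounded, symmetric, positive semidefinite forms. Let $V_0$ be the null space of $a'$ in $V$. Assume that $a'+a''$ is uniformly coercive on $V$ and that*

$$\operatorname{dist}(\varphi,V_0)^2\le C\,a'(\varphi,\varphi),\qquad\varphi\in V. \tag{14}$$

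*Given a finite element function $v$ and a functional $f$ on $V$, let $u_\epsilon\in v+V$ solve $a'(u_\epsilon,\cdot)+\epsilon a''(u_\epsilon,\cdot)=\epsilon f$ on $V$. Let $u_0\in v+V$ solve $a'(u_0,\cdot)=0$ on $V$ and $a''(u_0,\cdot)=f$ on $V_0$. Then*

$$\|u_0\|+\epsilon^{-1}\|u_\epsilon-u_0\|\le C(\|v\|+\|f\|).$$

*Proof.* Solving first on $V_0^\perp$ and then on $V_0$ gives $u_0$ and its bound. The difference $w=u_\epsilon-u_0$ satisfies

$$a'(w,\cdot)+\epsilon a''(w,\cdot)=\epsilon\big(f-a''(u_0,\cdot)\big),$$

and the right side vanishes on $V_0$. Testing with $w$ and using (14) gives $\operatorname{dist}(w,V_0)\le C\epsilon(\|v\|+\|f\|)$. Testing with $V_0$ gives $a''(w,\cdot)=0$ on $V_0$, and hence $\|w\|\le C\operatorname{dist}(w,V_0)$. ∎

In our applications, $a'$ is the elastic energy of fixed Lipschitz polygons with disjoint closures. They are resolved by the mesh, and they meet the clamped set only along segments and without cusps. Then (14) holds uniformly. Indeed, on each polygon Korn's inequality bounds the difference between $\varphi$ and a rigid motion, which can be taken to be zero if the polygon is clamped. An $H^1$ extension followed by interpolation [18] extends this difference to an element of $V$ supported near the polygon. Subtracting these extensions from $\varphi$ leaves an element of $V_0$.

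The data defining $G$ jump at the midpoints of the sides of $\Omega_0$. The next lemma isolates these jumps. Let $a_0$ be the elastic form with modulus one.

**Lemma 5.3.** *For large $k$, the boundary data of $u_i$ have a finite element extension $v'+v''$ with the following properties. The function $v''$ is supported within distance $\frac25$ of the midpoints of the two sides that contain the windows. Moreover, uniformly,*

$$\|v'\|\le C\|g\|,\qquad|a_0(v'',\varphi)|\le C\|g\|\,\|\varphi\|$$

*for all finite element functions $\varphi$ that vanish on $\partial D_i$.*

*Proof.* A smooth cutoff splits the data into a part bounded in $H^{1/2}(\partial D_i)$ and parts supported within distance $\frac18$ of the two midpoints. The first part has a bounded extension $v'$. The others are bounded in $L^2$.

Extend each of the latter to a discrete $a_0$-harmonic function $u$ in the adjacent cell of $\Omega_0$, with zero data on the rest of the cell boundary. The clamped problem on a square is $H^2$ regular [3]. The duality argument for (10) therefore gives $\|u\|_{L^2}\le C\|g\|$.

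Near each midpoint, let $v''$ interpolate $\psi u$, where $\psi$ is smooth, equals one within distance $\frac14$ of the midpoint, and vanishes beyond distance $\frac13$. The residual of $v''$ vanishes at the interior nodes near which $\psi$ is constant. Near the remaining nodes the boundary data of $u$ vanish, and Caccioppoli's inequality bounds $u$ in $H^1$. This bounds the residual as claimed. ∎

**Theorem 5.4.** *Fix a Poisson ratio in $(-1,\frac12)$ and integers $m>t\ge4$.*

(i) *There are an odd $k_0$ and a positive Young modulus $Y$, taking four values and constant on the elements of the mesh $k_0$, such that $\det M_{RAS}^{-1}<0$ for every odd multiple $k$ of $k_0$.*

(ii) *For $k=1$, when the overlap is exactly $t$ layers, there is also a positive elementwise constant modulus $Y$ with $\det M_{RAS}^{-1}<0$.*

*In both cases, RMS and RAS diverge for every ordering and every $\omega>0$. Moreover, on each of these meshes, both preconditioners are singular for some elementwise constant modulus with values between $\min Y$ and $\max Y$.*

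*Proof.* By (13), we have to make $\det(I+G)$ negative. We embed in $\Omega_0$ a linkage that doubles a displacement, as the first step in Example 2.2 does.

*Step 1: the linkage.* Consider the six bodies

$$\begin{aligned}
F_1&=[-2,t-1],& F_2&=[-1,t-2]\cup[0,t-2],\\
F_3&=[1,t-3],& F_4&=[2,t-1]\cup[2,t-2],\\
F_5&=[3,t-3],& F_6&=\bigcup_{j=-1}^{t-4}[2,j]\ \cup\ \bigcup_{i=2}^{t-1}[i,-1].
\end{aligned}$$

They touch only at the following six points, which we call hinges:

| Bodies | Hinge | Bodies | Hinge |
|---|---|---|---|
| $F_1,F_2$ | $(-\frac32,t-\frac32)$ | $F_4,F_5$ | $(\frac52,t-\frac52)$ |
| $F_2,F_3$ | $(\frac12,t-\frac52)$ | $F_3,F_6$ | $(\frac32,t-\frac72)$ |
| $F_3,F_4$ | $(\frac32,t-\frac52)$ | $F_5,F_6$ | $(\frac52,t-\frac72)$ |

Given an infinitesimal rigid motion $r$, we look for rigid motions $r_j$ of the bodies such that

$$r_1=r,\qquad r_4=0,\qquad r_i=r_j\ \text{ at each hinge between }F_i\text{ and }F_j. \tag{15}$$

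The body $F_3$ turns about its hinge with $F_4$, say through the angle $\theta$. This displaces its hinge with $F_2$ by $(0,-\theta)$ and its hinge with $F_6$ by $(\theta,0)$. The body $F_5$ can move its hinge with $F_6$ only horizontally. Hence $r_6$ is the translation $(\theta,0)$. The two hinges of $F_2$ differ by the vector $(2,-1)$. So if $r$ displaces the hinge of $F_1$ by $(v_1,v_2)$, the rigidity of $F_2$ gives $\theta=2v_1-v_2$.

Thus the 18 equations (15) determine the 18 unknowns uniquely. The map $\Theta:r\mapsto r_6$ has rank one and doubles horizontal translations. Therefore

$$\det(I-\Theta)=-1. \tag{16}$$

*Step 2: an elastic frame.* Let $\kappa=2/k_0$, with $k_0$ large and odd. Around each hinge, place a square of side $\kappa$ and remove it from the two bodies. Add the three end cells $[-2,t]$, $[t,-1]$, and $[2,t]$. The bodies, squares, and end cells form a connected Lipschitz polygon $F$. Give the bodies the modulus $Y_1$ and the rest of $F$ the modulus one.

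The frame meets $\Gamma$ in the outer edges of the end cells, which we call $\mathsf a$, $\mathsf b$, and $\mathsf c$, in the order listed. The edge $\mathsf a\subset\Gamma_1$ lies in a window of $D_4$, while $\mathsf c\subset\Gamma_1$ does not. The edge $\mathsf b\subset\Gamma_4$ lies in a window of $D_1$. Applying the definition of $G$ to the frame alone thus gives

$$G_F(g_{\mathsf a},g_{\mathsf b},g_{\mathsf c})=(G_{\mathsf{ab}}g_{\mathsf b},\ G_{\mathsf{ba}}g_{\mathsf a},\ G_{\mathsf{cb}}g_{\mathsf b}).$$

Here $G_{\mathsf{ba}}g_{\mathsf a}$ is the trace on $\mathsf b$ of the minimizer of the frame energy with data $g_{\mathsf a}$ on $\mathsf a$ and zero on $\mathsf c$. The other two entries are traces of the minimizer with data $g_{\mathsf b}$ on $\mathsf b$ only. In particular,

$$\det(I+G_F)=\det(I-G_{\mathsf{ba}}G_{\mathsf{ab}}).$$

By Lemma 5.2, as $Y_1\to\infty$ these operators converge uniformly, in the $H^{1/2}$ norms of the edges, to uniformly bounded operators in which the bodies are rigid. In this limit the free end cell follows $F_6$, so $G_{\mathsf{ba}}$ maps into the rigid motions. Rigid data on $\mathsf b$ move the whole frame rigidly. Hence $G_{\mathsf{ba}}G_{\mathsf{ab}}$ maps into the rigid motions, and it acts on them as the following $3\times3$ matrix $\Theta_{\kappa,k}$: prescribe $r$ on $\mathsf a$ and zero on $\mathsf c$, and return $r_6$.

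By Korn's inequality, the energies of the two upper end cells are at least $c|r_1-r|^2$ and $c|r_4|^2$. By Korn's inequality and scale invariance in two dimensions, the energy of the square at a hinge $z$ is at least $c|r_i(z)-r_j(z)|^2$. Here $c>0$ is independent of $\kappa$ and $k$. For the solution of (15), adjacent motions differ by $O(\kappa|r|)$ on each square. Joining them by an interpolated cutoff gives a displacement of energy $O(\kappa^2|r|^2)$. The minimizer therefore satisfies the nonsingular system (15) up to $O(\kappa|r|)$, and

$$\Theta_{\kappa,k}=\Theta+O(\kappa)\qquad\text{uniformly.}$$

In view of (16), we can fix first $k_0$ and then $Y_1$ so that

$$\det(I+G_F)<0,\qquad\|(I+G_F)^{-1}\|\le C \tag{17}$$

for all odd multiples $k$ of $k_0$.

*Step 3: the surrounding material.* Let the reference modulus be $\eta$ in $\Omega_0$ and one outside, and let $G_{\rm ref}$ be its operator $G$. Let $\mathcal G_0$ be the space of nodal values on $\Gamma$ that vanish on $\mathsf a\cup\mathsf b\cup\mathsf c$. Define $G_0$ on $\mathcal G_0$ in the same way as $G_{\rm ref}$, but with all nodes of $F$ clamped.

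In either case, apply Lemma 5.2 on $D_i$ to $u_i-v''$. We take $a'$ and $a''$ to be the forms with modulus one on $O_i$ and $\Omega_0$, and we take $\epsilon=\eta$, $v=v'$, and $f=-a_0(v'',\cdot)$ from Lemma 5.3. In the clamped case, we first subt
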